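# The error floor of one-time Euclidean block matching with applications to nonlocal low-rank denoising of magnetic resonance images

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlocal denoisers for magnetic resonance (MR) images, such as the nonlocal low-rank regularization (NLRR) method of Lu *et al*, group patches by Euclidean distance and then filter the groups. We determine how well such methods can remove Rician noise when the groups are formed once, by a search over the whole noisy image. We consider images in which every patch has a full group of exact copies. The patch size $m$ and the group size tend to infinity, and the image size is polynomial in $m$.

The minimax mean squared error over all group filters converges to a constant, for which we give a variational formula. Iterating the filtering and aggregation leaves this limit unchanged, provided that intermediate images are stored in finite precision and the image is large relative to the number of iterations. The constant is positive on every intensity interval, even after any fixed nonconstant pointwise transformation with finite moments. For raw magnitudes with noise level $\delta$, it equals the risk of the best pixelwise estimator on the range $[0,\delta]$. It is asymptotic to $\delta^2s^{-6}/4$ when the smallest signal-to-noise ratio $s$ is large.

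A corrected distance removes the floor. For one filtering step, large groups and images, and intensity ranges containing zero, its error of order $(\log m/m)^{1/4}$ is optimal among all scores that compare two patches. Methods that repeat the matching on a denoised image are not covered.

**Keywords:** MR images, Rician noise, block matching, nonlocal low-rank regularization, variance stabilization, minimax lower bound

## 1. Introduction

Magnetic resonance (MR) images are usually recorded as magnitudes of complex measurements. Their noise is therefore Rician, and both its mean and its variance depend on the signal. Many successful denoisers rely on nonlocal self-similarity [1]. They collect similar patches by block matching, filter each group, and aggregate the results [2, 3].

One way to adapt these methods to Rician noise is to apply a numerically optimized variance-stabilizing transformation (VST) first [4, 5]. Lu *et al* [6] dispensed with the VST. Their nonlocal low-rank regularization (NLRR) model combines the Rician likelihood with a log-det penalty, and they proved that the limit points of their alternating reweighted minimization (ARM) algorithm are critical points. The likelihood, however, enters only after the groups have been chosen, and the first groups are chosen by Euclidean distance between raw magnitudes. We ask how much a better regularizer, fidelity term or iteration could achieve with those groups.

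It is known that the Euclidean distance is poorly suited to non-Gaussian noise [7], that unequal variances distort nearest neighbors [8], and that selecting neighbors on noisy data causes bias [9]. Corrected distances have been designed for correlated noise [10] and for Poisson noise [11]. The closest risk analyses we know concern nonlocal means under Gaussian noise, where the risk tends to zero [12, 13]. Limits on identifying a nearest neighbor under Gaussian noise are proved in [14]. To our knowledge, the error that block matching forces on an arbitrary subsequent filter has not been determined.

We study images whose patches have exact copies, so that groups of rank at most one are always available. The patch size $m$ and the group size $n$ grow, the image size is polynomial in $m$, and the search covers the whole image. Our contributions are the following.

- We find the exact limit of the minimax risk when Euclidean matching is performed once on the noisy data (theorem 7). One filtering step attains it. The lower bound also covers the ARM algorithm started at the noisy image, for all parameter values, under a bound on the number of iterations and stored bits.
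- We prove that no nonconstant transformation with finite moments stabilizes the Rician variance exactly (theorem 5). As a result, the limit is positive for every fixed VST of this kind and every intensity interval.
- We evaluate the limit for raw magnitudes at low and high signal-to-noise ratio (proposition 6). For intensities between zero and the noise level, the matched groups give no worst-case gain over treating each pixel separately.
- We show that a corrected distance has risk tending to zero (theorem 8). For one filtering step, large groups and images, and ranges containing zero, no score comparing two patches has a better rate (theorem 9).

The two-stage scheme of [6] repeats the matching on its own output. Our lower bound applies to its first call of ARM, and not to the later calls.

Section 2 recalls the noise model and the ARM algorithm, and section 3 defines the class of methods. Section 4 studies the constant that section 5 identifies as the minimax limit. Section 6 treats general patch scores, and section 7 concludes.

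## 2. Background

### 2.1. Rician noise

We normalize the noise level to $\delta=1$. For other levels, intensities scale by $\delta$ and risks by $\delta^2$. A pixel of intensity $x\ge0$ is observed as $Y_x=|(x,0)+Z|$, where $Z$ is standard Gaussian in $\mathbb R^2$, independently for different pixels. With $B_0$ the modified Bessel function of order zero, the density $p_x$ of $Y_x$ satisfies

$$p_x(y)=y\,e^{-(x^2+y^2)/2}B_0(xy),\qquad \int p_x^2/p_0=B_0(x^2).\tag{1}$$

Also $\mathbb EY_x^2=x^2+2$ and $\operatorname{Var}Y_x^2=4x^2+4$.

**Definition 1.** A measurable function $T:[0,\infty)\to\mathbb R$ is *admissible* if it is not almost everywhere constant and $T(Y_0)$ has finite moments of all orders. We write

$$h(x)=\mathbb E\,T(Y_x),\qquad v(x)=\operatorname{Var}T(Y_x).$$

The identity, the logarithm and all nonconstant transformations of polynomial growth are admissible. By (1) and the Cauchy–Schwarz inequality, each moment of $T(Y_x)$ is bounded on bounded sets of $x$.

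### 2.2. The NLRR model and the ARM algorithm

Let $y$ be the noisy image, and let $R_j$ extract the $m\times n$ matrix of patches in the $j$th group. The model of [6] is

$$\min_{x,X_j}\ \sum_j\Big[\tfrac12\|X_j-R_j(x)\|_F^2+\mu_jf_j(X_j)+\lambda_j\sum_i\log(\sigma_i(X_j)+\varepsilon)\Big],$$

where $f_j$ is the negative Rician log-likelihood of $R_j(y)$.

When started at $x^0=y$, the ARM algorithm forms the groups on $y$ and sets $X_j^0=R_j(y)$. Step $t$ computes $X_j^t$ from $X_j^{t-1}$, $R_j(x^{t-1})$ and $R_j(y)$. It then defines each pixel of $x^t$ as the average of the entries of the matrices $X_j^t$ that represent it. This is all that we use about the algorithm.

## 3. A general class of block matching methods

### 3.1. Images and methods

Let $d\in\{2,3\}$, $P=\{0,\dots,b-1\}^d$ and $m=b^d$. Put $\nu=\lceil n^{1/d}\rceil$, so that $n\le\nu^d\le8n$, and let $L$ be a multiple of $b$. The pixel set is the torus $\Omega=(\mathbb Z/\nu L\mathbb Z)^d$. It consists of $\nu^d$ cubic *cells* of $M=L^d$ pixels, and has $N=\nu^dM$ pixels in all. A *class* is a set of pixels congruent modulo $L$. Distances between pixels are taken in the maximum norm.

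The patches are the sets $j+P$, where the coordinates of the position $j$ are multiples of a stride dividing $b$. Stride one is allowed. Throughout,

$$m\to\infty,\qquad n\to\infty,\qquad N\le m^K\ \text{ for a fixed }K.\tag{2}$$

Fix a compact interval $I\subset[0,\infty)$ of length $|I|>0$. Let $\mathcal S(I)$ be the set of images $x\in I^\Omega$ in which every patch coincides with at least $n-1$ other patches. It contains all $L$-periodic images with values in $I$.

A *score* is a measurable function $S$ of two patches of data. We abbreviate $S(y_{j+P},y_{i+P})$ to $S(j,i)$. The group $G_j$ consists of the reference position $j$ and the $n-1$ positions $i\ne j$ with the smallest scores. Ties are broken by independent uniform labels attached to the pairs $(j,i)$. A group *covers* the pixels of its patches. Euclidean matching after a transformation $T$ uses

$$S_T(j,i)=\sum_{p\in P}\big(T(y_{j+p})-T(y_{i+p})\big)^2.$$

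**Definition 2.** A *$k$-sweep method* forms the groups once and computes images $x^1,\dots,x^k$ under the following rules.

(a) For each pixel $z$, the value $x_z^t$ is an arbitrary measurable function of the groups covering $z$ and of the values of $y,x^1,\dots,x^{t-1}$ on the pixels that these groups cover.

(b) The pixels of $x^1,\dots,x^{k-1}$ take values in a fixed set of $2^\beta$ numbers.

(c) The output is $\hat x=x^\tau$, where $\tau\in\{1,\dots,k\}$ may depend on all the data.

The minimax risk over these methods is

$$\mathcal R_k(S,I)=\inf_{\hat x}\sup_{x\in\mathcal S(I)}N^{-1}\,\mathbb E\|\hat x-x\|_2^2.$$

Rule (b) is empty when $k=1$. This case includes any single round of group filtering and weighted aggregation, with or without forward and inverse VSTs.

The ARM algorithm started at $y$, with its image iterates rounded to $\beta$ bits, is a $k$-sweep method if it stops within $k$ steps. Indeed, $X_j^t$ is a function of $y,x^1,\dots,x^{t-1}$ on the $j$th group. This remains true for any other regularizer or fidelity term acting on single groups.

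### 3.2. The error floor

Define

$$\Delta(x,x')=(h(x)-h(x'))^2+v(x')-v(x).$$

For a fixed image and $i\ne j$, the pixels $i+p$ and $j+p$ are distinct. Hence, even for overlapping patches,

$$\mathbb E\,S_T(j,i)=\sum_{p\in P}\big[\Delta(x_{j+p},x_{i+p})+2v(x_{j+p})\big].\tag{3}$$

A candidate with a negative sum of $\Delta$ therefore scores better, on average, than an exact copy. This suggests the following quantity. Constraints of the same kind occur in the theory of mismatched decoding [15].

**Definition 3.** The law of a pair $(X,X')$ in $I^2$ is *feasible* if $\mathbb E\Delta(X,X')\le0$. The *error floor* is

$$E_T(I)=\sup_{\text{feasible laws}}\mathbb E\operatorname{Var}(X\mid X',Y),\tag{4}$$

where $Y$ has density $p_X$ given $(X,X')$.

To handle overlaps we use the standard coloring argument for dependent sums [16].

**Lemma 4.** *Let $F_p$, $p\in P$, be functions of a family of independent random elements. Suppose that each $F_p$ uses at most $r$ elements, and each element is used by at most $r$ of the $F_p$. Suppose also that $r$ and each moment of the $F_p$ are bounded independently of $p$ and $m$. For every $A$ there is a constant $C$ such that, for large $m$,*

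$$\Pr\Big(\Big|\sum_p(F_p-\mathbb EF_p)\Big|>C\sqrt{m\log m}\Big)\le m^{-A}.$$

**Proof.** Greedy coloring splits $P$ into at most $r^2$ sets, on each of which the $F_p$ are independent. Replace $F_p$ by zero when $|F_p|>m^{1/4}$. By the moment bounds, this changes some term with probability $o(m^{-A})$ and changes the sum of the means by $o(1)$. On each set, Bernstein's inequality bounds the probability of a deviation $u$ by $2\exp(-cu^2/(m+m^{1/4}u))$. Take $u=Cr^{-2}\sqrt{m\log m}$ with $C$ large. □

By (2), the lemma can be applied simultaneously to all tuples of positions of any fixed length.

## 4. Variance stabilization and the size of the floor

We first show that $v$ cannot be constant. The proof repeatedly improves a growth bound for an entire function.

**Theorem 5.** *If $T$ is admissible, then $h$ and $v$ are real analytic, and $v$ is not constant on any interval.*

**Proof.** Regard $T$ as a radial function on $\mathbb R^2$. For $f$ with $\mathbb E|f(Z)|^2<\infty$, the function

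$$\Gamma f(\zeta)=e^{-\zeta\cdot\zeta/2}\,\mathbb E\big[f(Z)e^{\zeta\cdot Z}\big]$$

is entire on $\mathbb C^2$ and equals $\mathbb Ef(u+Z)$ at real points $u$. The map $\Gamma$ is injective by uniqueness of Laplace transforms. For $u,w\in\mathbb R^2$,

$$|\Gamma f(u+iw)|=e^{|w|^2/2}\big|\mathbb E[f(u+Z)e^{iw\cdot Z}]\big|\le e^{|w|^2/2}\,\mathbb E|f(u+Z)|.\tag{5}$$

Let $F=\Gamma T$. On $\mathbb R^2$, the entire functions $F$ and $\Gamma(T^2)-F^2$ equal $h(|u|)$ and $v(|u|)$. This proves analyticity. If $v=c$ on an interval, then

$$F^2=\Gamma(T^2)-c\quad\text{on }\mathbb C^2.\tag{6}$$

Moreover, $\nabla F(u)=\mathbb E[(T(u+Z)-F(u))Z]$, so $|\nabla F|\le\sqrt c$ on $\mathbb R^2$.

We claim that for $\ell=4,6,8,\dots$,

$$|F(u+iw)|^2\le A_\ell\,(\ell+|u|^2)\,e^{2|w|^2/\ell},\qquad A_{\ell+2}=\Big(\frac{\ell}{\ell-2}\Big)^2A_\ell+c.\tag{7}$$

For $\ell=4$ and a suitable $A_4$, this follows from (5), (6) and the linear growth of $F$ on $\mathbb R^2$.

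Define $\tilde T(\zeta)=\mathbb EF(\zeta+iZ)$. By the case $\ell=4$, this function is entire and grows at most linearly on $\mathbb R^2$. If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is invariant under multiplication by unit complex numbers. The mean value property gives

$$\Gamma\tilde T(u)=\mathbb EF(u+Z'+iZ)=F(u).$$

Thus $\tilde T=T$ almost everywhere on $\mathbb R^2$. By analytic continuation, $\Gamma(T^2)(\zeta)=\mathbb E\tilde T^2(\zeta+Z)$ on $\mathbb C^2$.

Now assume (7) for some $\ell$. A Gaussian integral gives

$$\mathbb Ee^{|w+Z|^2/\ell}=\frac{\ell}{\ell-2}\,e^{|w|^2/(\ell-2)},$$

and hence

$$|\tilde T(u+iw)|^2\le\Big(\frac{\ell}{\ell-2}\Big)^2A_\ell\,(\ell+|u|^2)\,e^{2|w|^2/(\ell-2)}.$$

For $w_1\in\mathbb R^2$, the function $f=\tilde T^2(\cdot+iw_1)$ satisfies $\Gamma f=\Gamma(T^2)(\cdot+iw_1)$. Applying (5) to $f$, we obtain

$$|\Gamma(T^2)(u+iw)|\le\Big(\frac{\ell}{\ell-2}\Big)^2A_\ell\,(\ell+2+|u|^2)\exp\Big(\frac{|w-w_1|^2}{2}+\frac{2|w_1|^2}{\ell-2}\Big).$$

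For $w_1=(\ell-2)w/(\ell+2)$ the exponent equals $2|w|^2/(\ell+2)$. Together with (6), this proves (7) for $\ell+2$.

The recursion reads $A_{\ell+2}/\ell^2=A_\ell/(\ell-2)^2+c/\ell^2$, so $A_\ell=O(\ell^2)$. Choosing an even $\ell\in[|w|^2+4,|w|^2+6]$ in (7) shows that $F$ has polynomial growth on $\mathbb C^2$. By Liouville's theorem, $F$ is a polynomial. Its gradient is bounded on $\mathbb R^2$, so it is affine. Being radial, it is constant. Then $T$ is constant almost everywhere, a contradiction. □

The next proposition describes the floor. We write $\mathrm{id}$ for $T(y)=y$, the choice made in [6].

**Proposition 6.**

*(a) For every admissible $T$ and every $I$, there are $x_1,x_0\in I$ with $\Delta(x_1,x_0)<0$, and $E_T(I)>0$.*

*(b) For every $I$, the infimum of $E_T(I)$ over admissible $T$ is zero.*

*(c) If $0<s\le1$, then $E_{\mathrm{id}}([0,s])$ equals the minimax risk for a single pixel,*

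$$\inf_\varphi\sup_{0\le x\le s}\mathbb E(\varphi(Y_x)-x)^2.$$

*(d) As $s\to\infty$, we have $E_{\mathrm{id}}([s,s'])=(\tfrac14+o(1))s^{-6}$, uniformly in $s'\ge s+1$.*

**Proof.** (a) By theorem 5, $v'(x_0)\ne0$ at some interior point of $I$. Since

$$\Delta(x,x_0)=-v'(x_0)(x-x_0)+O((x-x_0)^2),$$

some nearby $x_1$ has $\Delta(x_1,x_0)<0$. Take $X'=x_0$ and $X$ uniform on $\{x_0,x_1\}$. This law is feasible, and its value in (4) is positive because $p_{x_0}$ and $p_{x_1}$ are positive on $(0,\infty)$.

(b) Take

$$T(y)=y^2+\sqrt{(A-4y^2)_+}\,\operatorname{sign}(\sin\omega y).$$

As $\omega\to\infty$, the square wave tends weakly to zero. Since $\{p_x:x\in I\}$ is compact in $L^1$, we have, uniformly on $I$,

$$h(x)\to x^2+2,\qquad v(x)\to4x^2+4+\mathbb E(A-4Y_x^2)_+=A-4+\mathbb E(4Y_x^2-A)_+.$$

Given $\eta>0$, choose $A$ and then $\omega$ so large that $|\Delta(x,x')-(x^2-x'^2)^2|\le\eta$ on $I^2$. Every feasible law then has $\mathbb E(X-X')^4\le\mathbb E(X^2-X'^2)^2\le\eta$. Hence $E_T(I)\le\sqrt\eta$.

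(c) For $T=\mathrm{id}$, the Rician mean and variance are

$$h(x)=\sqrt{\pi/2}\ {}_1F_1(-\tfrac12;1;-x^2/2),\qquad v(x)=x^2+2-h(x)^2.$$

The derivative of ${}_1F_1(-\frac12;1;-u)$ is $\frac12\,{}_1F_1(\frac12;2;-u)$. By Euler's integral it lies in $(0,\frac12]$ for $u\ge0$. Thus $h(0)\le h(x)\le h(0)(1+x^2/4)$, and for $x\le1$,

$$\Delta(x,0)=2h(x)(h(x)-h(0))-x^2\le(5\pi/16-1)x^2\le0.$$

So $X'=0$ is feasible with every law of $X$ on $[0,s]$. Conditioning on another $X'$ cannot increase the expected conditional variance. Therefore (4) is the largest Bayes risk for one pixel, which equals the minimax risk by the minimax theorem.

(d) The large-argument expansion of ${}_1F_1$ [17, section 13.7] gives

$$h(x)=x+\frac1{2x}+\frac1{8x^3}+O(x^{-5}).$$

It holds in a complex sector and may be differentiated. Hence $h'(x)\to1$, $v'(x)\sim x^{-3}$ and $v''(x)=O(x^{-4})$.

By Taylor's formula, there is $\alpha=\alpha(s)\to1$ such that

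$$\Delta(x,x')\ge\alpha(x-x')^2-v'(x')(x-x')\qquad(x,x'\ge s).$$

Completing the square, we see that every feasible law satisfies

$$\mathbb E\Big(X-X'-\frac{v'(X')}{2\alpha}\Big)^2\le\frac{\mathbb E\,v'(X')^2}{4\alpha^2}\le(\tfrac14+o(1))s^{-6}.$$

This proves the upper bound.

For the lower bound, fix $\eta\in(0,1)$ and put $a=(1-\eta)s^{-3}$. Then $\Delta(s+a,s)<0$ for large $s$. Take $X'=s$ and $X$ uniform on $\{s,s+a\}$. The value of this feasible law is

$$\frac{a^2}{2}\int\frac{p_s\,p_{s+a}}{p_s+p_{s+a}}\ge\frac{a^2}{4}\int\min(p_s,p_{s+a})\ge\frac{a^2}{4}(1-a).$$

The last step holds because taking magnitudes does not increase total variation distance. Let $s\to\infty$ and then $\eta\to0$. □

## 5. Minimax analysis of Euclidean block matching

We now show that (4) is the exact limit of the risk.

**Theorem 7.** *Fix an admissible $T$ and an interval $I$. Assume (2), and let $k$ and $\beta$ vary so that*

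$$\big(k^d+(k-1)\beta n\big)\,m=o(M).\tag{8}$$

*Then $\mathcal R_k(S_T,I)\to E_T(I)$. More precisely:*

*(a) every $k$-sweep method has risk at least $E_T(I)-o(1)$ on some $L$-periodic image in $\mathcal S(I)$;*

*(b) for every $\eta>0$, some one-sweep method has risk at most $E_T(I)+\eta+o(1)$ on all of $\mathcal S(I)$.*

For $k=1$, condition (8) only requires a cell to be much larger than a patch.

**Proof.** (a) Mixing a feasible law with a mass $\eta$ at the pair from proposition 6(a) makes $\mathbb E\Delta$ negative. The mixture retains at least a fraction $1-\eta$ of the value in (4), because that value is an infimum of nonnegative linear functionals of the law. It therefore suffices to fix a law with $\mathbb E\Delta(X,X')=-2\kappa<0$ and prove the lower bound $V-o(1)$, where $V=\mathbb E\operatorname{Var}(X\mid X',Y)$.

*Step 1: a random image with small decoys.* Let $Q_w$ be the law of $X$ given $X'=w$. Put $e(w)=\int\Delta(x,w)\,Q_w(dx)$, and let $V(w)$ be the Bayes risk for one pixel under the prior $Q_w$. By the strong law of large numbers, there are deterministic values $w_p\in I$, $p\in P$, such that for large $m$,

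$$\frac1m\sum_pe(w_p)\le-\kappa,\qquad\frac1m\sum_pV(w_p)=V+o(1).\tag{9}$$

Extend $w$ to $\Omega$ with period $b$. Call $z$ a *decoy pixel* if $z\bmod L\in\{0,\dots,2b-1\}^d$, and set $x_z=w_z$ there. On every other class, draw the common value $x_z$ from $Q_{w_z}$, independently between classes. The resulting image is $L$-periodic.

Let $H$ be the set of pixels congruent modulo $L$ to a point of $\{-b,\dots,3b-1\}^d$. Every patch that contains a decoy pixel lies in $H$, and $|H|\le512mn$.

*Step 2: all selected neighbors lie in $H$.* Fix a reference $j$, and take expectations over both the image and the noise. Put

$$U_j=\sum_p\mathbb E\,v(x_{j+p})+\sum_p\int v\,dQ_{w_p}.$$

Every patch contains each residue modulo $b$ once. If $i\ne j$ and the patch at $i$ has no decoy pixel, then dropping the squared differences of $h$ in (3) gives $\mathbb ES_T(j,i)\ge U_j$.

On the other hand, there are at least $n-1$ positions $i\ne j$ with $i\equiv j\pmod b$ and $i\bmod L\in P$. For these, $x_{i+p}=w_{j+p}$. The reference value $x_{j+p}$ either equals $w_{j+p}$ or has law $Q_{w_{j+p}}$. Hence (3) and (9) give

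$$\mathbb ES_T(j,i)\le U_j+\sum_pe(w_p)\le U_j-\kappa m.$$

Apply lemma 4 with $r=2$, treating the value and all the noise in a class as one random element. On an event $\mathcal E$ of probability $1-o(1)$, every score is within $\kappa m/3$ of its mean. Every candidate without decoy pixels is then beaten by at least $n-1$ others. So on $\mathcal E$, all members of all groups lie in $H$, except possibly the references.

*Step 3: the information available at a pixel.* Let $\Theta$ record $\tau$ and the values of $x^1,\dots,x^{k-1}$ on $H$. By (8), its entropy is at most

$$(k-1)\beta|H|\log2+\log k=o(M).\tag{10}$$

On $\mathcal E$, the group $G_j$ can be found by searching only among patches contained in $H$. It is thus determined by the labels and by $y$ on $(j+P)\cup H$.

If $z\notin H$, the groups covering $z$ are exactly those whose reference patch contains $z$. They cover only pixels in $H$ or within distance $b$ of $z$. By induction on the sweeps, $\hat x_z$ agrees on $\mathcal E$ with a fixed function of $\Theta$, the labels, and the values of $y$ on $H$ and within distance $kb$ of $z$.

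Fix a cell $\mathcal C$, and let $\mathcal F$ be generated by the labels and by $y$ on $\mathcal C\cup H$. Let $\mathcal C^\circ$ consist of the pixels of $\mathcal C\setminus H$ at distance more than $kb$ from the complement of $\mathcal C$. By (8), $|\mathcal C^\circ|=(1-o(1))M$. Clipping the output to $I$ cannot increase its error. Thus, for $z\in\mathcal C^\circ$,

$$\mathbb E(\hat x_z-x_z)^2\ge\mathbb E\operatorname{Var}(x_z\mid\mathcal F,\Theta)-|I|^2\Pr(\mathcal E^c).\tag{11}$$

*Step 4: the contribution of $\Theta$.* We count information as in lower bounds for distributed estimation [18]. The pairs $(x_z,y_z)$, $z\in\mathcal C\setminus H$, are independent of one another, of the labels and of $y$ on $H$. Hence these $x_z$ are conditionally independent given $\mathcal F$, and $\mathbb E\operatorname{Var}(x_z\mid\mathcal F)=V(w_z)$.

Write $\mathrm{MI}$ for mutual information. Conditional independence, the chain rule and (10) give

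$$\sum_{z\in\mathcal C^\circ}\mathrm{MI}(x_z;\Theta\mid\mathcal F)\le\mathrm{MI}\big((x_z)_{z\in\mathcal C^\circ};\Theta\mid\mathcal F\big)=o(M).$$

By Pinsker's inequality,

$$V(w_z)-\mathbb E\operatorname{Var}(x_z\mid\mathcal F,\Theta)=\mathbb E\big(\mathbb E[x_z\mid\mathcal F,\Theta]-\mathbb E[x_z\mid\mathcal F]\big)^2\le\tfrac12|I|^2\,\mathrm{MI}(x_z;\Theta\mid\mathcal F).$$

Sum (11) over $\mathcal C^\circ$ and over the cells, and use (9). The risk averaged over our random image is at least $V-o(1)$, uniformly in the method. This proves (a).

(b) Let $\psi(x)=(h(x),h(x)^2+v(x))$, and let $D\subset\mathbb R^2$ be the convex hull of $\psi(I)$. For $\xi\in D$ put

$$\tilde\Delta(x,\xi)=h(x)^2-2h(x)\xi_1+\xi_2-v(x).$$

This function is affine in $\xi$, and $\tilde\Delta(x,\psi(x'))=\Delta(x,x')$. Let $\Pi$ be the set of laws of $(X,\Xi)$ on $I\times D$ with $\mathbb E\tilde\Delta(X,\Xi)\le0$. It is convex and weakly compact.

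*Step 1: a rule for one pixel.* By Carathéodory's theorem and measurable selection, each $\xi\in D$ is the mean of $\psi$ under a law on $I$ that depends measurably on $\xi$. Given a law in $\Pi$, draw $X'$ in this way from $\Xi$, conditionally independently of $(X,Y)$. Then $(X,X')$ is feasible, and

$$\mathbb E\operatorname{Var}(X\mid\Xi,Y)\le\mathbb E\operatorname{Var}(X\mid X',Y)\le E_T(I).\tag{12}$$

For a Lipschitz function $\varphi:\mathbb R^2\times\mathbb R\to I$, define the continuous function

$$\rho_\varphi(x,\xi)=\mathbb E(\varphi(\xi,Y_x)-x)^2.$$

By density of Lipschitz functions and clipping, the left side of (12) equals $\inf_\varphi\mathbb E\rho_\varphi(X,\Xi)$.

The quantity $\mathbb E\rho_\varphi(X,\Xi)$ is convex in $\varphi$, and is continuous and affine on the compact convex set $\Pi$. Under these conditions, Fan's minimax theorem [19] allows the infimum over $\varphi$ and the maximum over $\Pi$ to be exchanged. So a single $\varphi$ satisfies $\mathbb E\rho_\varphi\le E_T(I)+\eta/3$ on all of $\Pi$. By weak compactness, there is $\gamma>0$ such that every law on $I\times D$ obeys

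$$\mathbb E\tilde\Delta\le\gamma\quad\Longrightarrow\quad\mathbb E\rho_\varphi\le E_T(I)+2\eta/3.\tag{13}$$

*Step 2: the method.* Fix an integer $r$. The patches whose positions are multiples of $b$ tile $\Omega$. For each such position $j$, take the first $r$ members $i_1,\dots,i_r$ of $G_j\setminus\{j\}$ in a fixed order, and set

$$\hat x_{j+p}=\varphi\Big(\frac1r\sum_{l=1}^r\big(T(y_{i_l+p}),T(y_{i_l+p})^2\big),\ y_{j+p}\Big).\tag{14}$$

This is a one-sweep method. Fix $x\in\mathcal S(I)$, and write $\xi_p=r^{-1}\sum_l\psi(x_{i_l+p})$.

First regard $j,i_1,\dots,i_r$ as fixed distinct positions. For each $p$, the $r+1$ observations in (14) are independent. The expected squared error is therefore $\rho_\varphi(x_{j+p},\xi_p)+O(r^{-1/2})$. Choose $r$ so that the remainder is at most $\eta/3$. By lemma 4, with probability $1-o(1)$,

$$\frac1m\sum_p(\hat x_{j+p}-x_{j+p})^2\le\frac1m\sum_p\rho_\varphi(x_{j+p},\xi_p)+\frac\eta3+o(1)\tag{15}$$

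for all tuples of distinct positions. In particular, (15) holds for the selected tuples.

With probability $1-o(1)$, all scores are also within $C\sqrt{m\log m}$ of their means. A selected patch scores no worse than the worst of any $n-1$ exact copies of the reference. By (3), it follows that

$$\sum_p\Delta(x_{j+p},x_{i_l+p})\le2C\sqrt{m\log m}\qquad(1\le l\le r).$$

Averaging over $l$ shows that, for large $m$, the empirical law of the pairs $(x_{j+p},\xi_p)$ satisfies the hypothesis of (13). Thus (15) is at most $E_T(I)+\eta+o(1)$ for every tile. On the exceptional event, the loss per pixel is at most $|I|^2$. All bounds are uniform in $x$, which proves (b). □

Together with proposition 6(c), the theorem has a simple meaning for the ARM algorithm started at $y$. Under (2), (8) and the rounding in definition 2, its worst-case error on periodic images with intensities in $[0,\delta]$ is asymptotically at least that of the best pixelwise rule. Changing the regularizer, the fidelity term or the parameters does not alter this.

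## 6. Rician noise removal via a corrected patch score

The floor disappears when the noise contribution of the candidate is subtracted from the score. We combine this idea, used for other noise models in [10, 11], with the familiar unbiased estimate $y^2-2$ of $x^2$ [20]. Define

$$S^*(j,i)=\sum_{p\in P}\Big[(y_{j+p}^2-y_{i+p}^2)^2-4y_{i+p}^2\Big].$$

**Theorem 8.** *Under (2), there is a constant $C$ depending only on $I$ and $K$ such that, for large $m$,*

$$\mathcal R_1(S^*,I)\le C\Big(n^{-1/2}+\Big(\frac{\log m}{m}\Big)^{1/4}\Big).$$

**Proof.** Let $\zeta_z=y_z^2-2-x_z^2$. For $i\ne j$, the moments in section 2.1 give

$$\mathbb ES^*(j,i)=\sum_p\big[(x_{j+p}^2-x_{i+p}^2)^2+4x_{j+p}^2\big].$$

By lemma 4, the following hold simultaneously with probability at least $1-1/m$:

- all scores are within $C\sqrt{m\log m}$ of their means;
- $\sum_p\zeta_{i+p}^2\le Cm$ for all $i$;
- $|\sum_p\zeta_{i+p}\zeta_{i'+p}|\le C\sqrt{m\log m}$ for all $i\ne i'$.

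Comparison with the exact copies gives $\sum_p(x_{j+p}^2-x_{i+p}^2)^2\le2C\sqrt{m\log m}$ for every $i\in G_j$. For each tile $j+P$, put $u_p=n^{-1}\sum_{i\in G_j}(y_{i+p}^2-2)$. Separating signal and noise, and expanding the square of the noise average, we get

$$\frac1m\sum_p(u_p-x_{j+p}^2)^2\le C'\Big(\frac1n+\sqrt{\frac{\log m}{m}}\Big).$$

Let $\hat x_{j+p}$ be $\sqrt{(u_p)_+}$ clipped to $I$. Then $(\hat x_{j+p}-x_{j+p})^2\le|u_p-x_{j+p}^2|$, and the Cauchy–Schwarz inequality gives the bound. The exceptional event contributes at most $|I|^2/m$. □

If groups of exact copies were supplied, the same estimator would have risk $O(n^{-1/2})$. The second term is the cost of matching. We show that it is unavoidable in large images, even for scores that depend on $m$ or are learned from other data.

**Theorem 9.** *Let $I=[0,s]$. Assume (2) and $M\ge(mn)^8$. Then*

$$\inf_S\mathcal R_1(S,I)\ge\big(\tfrac14-o(1)\big)\Big(\frac{\log m}{11m}\Big)^{1/4},$$

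*where the infimum is over all scores. If also $n\ge\sqrt m$, then $S^*$ is optimal for one sweep up to a constant factor.*

**Proof.** Put $a=(\log m/(11m))^{1/8}$, so that $a\le\min(1,s)$ for large $m$. Give the classes independent values, uniform on $\{0,a\}$. Let

$$\bar p=\frac{p_0+p_a}{2},\qquad\theta=\frac{p_a-p_0}{p_a+p_0}.$$

*Step 1: disjoint patches are weakly dependent.* The data of one patch have density $\bar p^{\otimes m}$. Two distinct pixels in one class have joint density $\bar p(y)\bar p(y')(1+\theta(y)\theta(y'))$. We have $|\theta|\le1$ and $\int\theta\bar p=0$, and by (1),

$$\int\theta^2\bar p\le\tfrac12(B_0(a^2)-1)\le a^4.$$

The binomial formula now bounds the fourth moment of $1+\theta(y)\theta(y')$ under $\bar p\otimes\bar p$ by $1+11a^8$.

Two disjoint patches share at most $m$ classes. Their joint density relative to $\bar p^{\otimes2m}$ therefore has $L^4$ norm at most $e^{11a^8m/4}=m^{1/4}$. Let $\mathcal A$ be an event determined by their data and by variables independent of these data. Hölder's inequality gives

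$$\Pr(\mathcal A)\le m^{1/4}\Pr\nolimits_0(\mathcal A)^{3/4},\tag{16}$$

where the two patches are independent under $\Pr_0$.

*Step 2: enlarged groups.* Let $q=32mn\log N/M$, which tends to zero. Given the reference data, order the pairs (score, label) lexicographically. For an independent candidate with density $\bar p^{\otimes m}$, this pair has no atoms. Hence there is an initial segment of the order with probability exactly $q$.

Let $\hat G_j$ consist of $j$ and all positions $i\ne j$ whose pair lies in this segment. Membership of $i$ depends only on the two patches and their label. If $|\hat G_j|\ge n$, then $G_j\subset\hat G_j$.

There are $M/m-1$ patches that share no class with one another or with the reference. The number of them in $\hat G_j$ is binomial with mean at least $16n\log N$. By the Chernoff bound, $|\hat G_j|\ge n$ for all $j$ with probability at least $1-1/N$.

*Step 3: an enlarged group rarely contains a given pixel and a copy of it.* Fix $z$. Suppose that $\hat G_j$ contains a patch $i$ covering $z$ and a patch $i'$ covering another pixel of the same class. There are at most $8nm^2$ choices of $(i,i')$. Since $L>3b$, these two patches are disjoint, and no patch meets both.

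If patch $j$ shares no class with either of them, its data are independent of theirs. By (16), both are members with probability at most $m^{1/4}q^{3/2}$.

There are at most $128mn$ other positions $j$. For each of them, one of the patches $i,i'$ is disjoint from patch $j$. By (16), that patch is a member with probability at most $m^{1/4}q^{3/4}$.

Since $N\le8nM$ and $M\ge(mn)^8$, the total probability is at most

$$8nm^{9/4}\big(8nMq^{3/2}+128mn\,q^{3/4}\big)=O\big(m^{-1/4}\log^{3/2}m\big).$$

Let $\mathcal E_z$ be the event that all enlarged groups have at least $n$ members and none covers both $z$ and another pixel of its class. We have shown that $\Pr(\mathcal E_z)=1-o(1)$, uniformly in $z$ and $S$. The same holds conditionally on either value of $x_z$.

*Step 4: coupling.* Couple the experiments with $x_z=0$ and $x_z=a$ so that they have the same labels and the same data outside the class of $z$. Since $p_0$ and $p_a$ are at total variation distance $o(1)$, we can also make $y_z$ agree with probability $1-o(1)$. Assume that it does, and that $\mathcal E_z$ holds in both experiments.

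Suppose that $\hat G_j$ covers $z$ in one experiment. Its reference patch and a member covering $z$ then avoid the other pixels of the class. Their data agree in the two experiments, so $\hat G_j$ covers $z$ in both.

Consequently, in either experiment, all its members avoid the pixels where the data differ. The two versions of $\hat G_j$ thus have the same members and scores, and so do the two versions of $G_j$.

It follows that the groups covering $z$, and the data they cover, are identical. Hence $\hat x_z$ takes the same value $u$ in both experiments. Since $u^2+(u-a)^2\ge a^2/2$, the average of the two risks at $z$ is at least $(\frac14-o(1))a^2$. Averaging over $z$ proves the bound. The last assertion follows from theorem 8. □

## 7. Conclusion

When groups are formed once by Euclidean distance on Rician data, the limiting minimax error on self-similar images is the constant (4), under conditions (2) and (8). No choice of group filter lowers it, and no fixed admissible VST makes it zero. A corrected score removes it, and has the best one-sweep rate in the regime of theorem 9.

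The results are asymptotic and concern the worst case. They do not measure the effect at the patch sizes used in practice. Theorem 7 also does not treat unlimited iteration in exact arithmetic or repeated matching. Some restriction on repeated matching is necessary, since a sweep can output $T(y)$ for any $T$, and proposition 6(b) makes the resulting floor arbitrarily small. Whether the particular repeated matching in the two-stage NLRR method drives the error to zero remains open.

## References

[1] Buades A, Coll B and Morel J-M 2005 A non-local algorithm for image denoising *Proc. IEEE CVPR* vol 2 pp 60–5

[2] Dabov K, Foi A, Katkovnik V and Egiazarian K 2007 Image denoising by sparse 3D transform-domain collaborative filtering *IEEE Trans. Image Process.* **16** 2080–95

[3] Maggioni M, Katkovnik V, Egiazarian K and Foi A 2013 Nonlocal transform-domain filter for volumetric data denoising and reconstruction *IEEE Trans. Image Process.* **22** 119–33

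[4] Foi A 2011 Noise estimation and removal in MR imaging: the variance-stabilization approach *Proc. IEEE ISBI* pp 1809–14

[5] Campos V P, Vieira M A C and Foi A 2025 Optimized variance-stabilizing and exact unbiased inverse transforms for the non-central Chi distribution: application in MRI image denoising *Proc. ISMRM* abstract 4448

[6] Lu J, Xu C, Hu Z, Liu X, Jiang Q, Meng D and Lin Z 2022 A new nonlocal low-rank regularization method with applications to magnetic resonance image denoising *Inverse Problems* **38** 065012

[7] Deledalle C-A, Denis L and Tupin F 2012 How to compare noisy patches? Patch similarity beyond Gaussian noise *Int. J. Comput. Vis.* **99** 86–102

[8] Landa B, Coifman R R and Kluger Y 2021 Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise *SIAM J. Math. Data Sci.* **3** 388–413

[9] Frosio I and Kautz J 2017 On nearest neighbors in non local means denoising (arXiv:1711.07568)

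[10] Mäkinen Y, Azzari L and Foi A 2020 Collaborative filtering of correlated noise: exact transform-domain variance for improved shrinkage and patch matching *IEEE Trans. Image Process.* **29** 8339–54

[11] Duhme C, Schiefelbein L, Büther F and Jiang X 2026 BMND: direct Poisson denoising by N-dimensional block matching and collaborative filtering (arXiv:2609.34622)

[12] Maleki A, Narayan M and Baraniuk R G 2012 Suboptimality of nonlocal means for images with sharp edges *Appl. Comput. Harmon. Anal.* **33** 370–87

[13] Arias-Castro E, Salmon J and Willett R 2012 Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods *SIAM J. Imaging Sci.* **5** 944–92

[14] Kannan R, Shin K and Woodruff D 2026 SVD provably denoises nearest neighbor data (arXiv:2604.03831)

[15] Merhav N, Kaplan G, Lapidoth A and Shamai S 1994 On information rates for mismatched decoders *IEEE Trans. Inf. Theory* **40** 1953–67

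[16] Janson S 2004 Large deviations for sums of partly dependent random variables *Random Struct. Algorithms* **24** 234–48

[17] Olver F W J, Lozier D W, Boisvert R F and Clark C W (ed) 2010 *NIST Handbook of Mathematical Functions* (Cambridge: Cambridge University Press)

[18] Zhang Y, Duchi J C, Jordan M I and Wainwright M J 2013 Information-theoretic lower bounds for distributed statistical estimation with communication constraints *Advances in Neural Information Processing Systems* vol 26

[19] Fan K 1953 Minimax theorems *Proc. Natl Acad. Sci. USA* **39** 42–7

[20] Nowak R D 1999 Wavelet-based Rician noise removal for magnetic resonance imaging *IEEE Trans. Image Process.* **8** 1408–19
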